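# A Short Proof of the Balancing Theorem for the Network Propensity Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sánchez-Becerra (2022) showed that three numbers suffice to remove confounding in a model with anonymous spillovers, dyadic link formation and selection on observables. I give a short proof under the same assumptions. Once an individual's covariates and list of friends are fixed, her own treatment and those of her friends are independent coin tosses, unrelated to her causal effects. Balancing and unconfoundedness follow together. I also recover the control variable theorem for general exchangeable spillovers and the closed-form weights.

## 1 Introduction

Matching on the propensity score lets a researcher replace a long list of confounders by one number. With spillovers, an outcome also depends on the treatments of friends, and friends are themselves selected. One might therefore expect that a valid match must describe an entire neighborhood.

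Sánchez-Becerra (2022), henceforth SB, showed that much less is needed when links form pair by pair. His main result, the Balancing theorem, says that under anonymous interference it is enough to match on the *network propensity score*. This consists of the probability of own treatment, the probability that a friend is treated, and the number of friends. His companion result, the Direct Confounders theorem, says that own and group covariates are valid controls for general exchangeable spillovers.

This paper proves both results directly from the assumptions. The original proof of balancing has two branches. The first uses a lemma on combining independence statements to factor a likelihood recursively. It then sums that likelihood over configurations to find the joint law of four counts, including the number of treated non-friends. The second introduces a latent selection shock and proves the Direct Confounders theorem. The branches are joined with the calculus of conditional independence.

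I condition on *who* the friends are, and keep the random coefficients in the calculation. A given list of friends imposes a separate restriction on each other person, so conditioning on it preserves independence. The non-friends cancel, and the theorem can be read from a single identity, equation (5). The recursion, the sum over configurations, the selection shock and the joining step all disappear. The Direct Confounders theorem is no longer an input, and the argument even works in a model where that theorem is false.

Section 2 discusses earlier work and Section 3 sets out the model. Sections 4 and 5 state the results, and Section 6 concludes. The proofs are in the Appendix. I do not revisit SB's estimator or his results on pseudo-metrics.

## 2 Related Literature

The model, the score, Theorems 1 and 2, and Corollary 1 are due to SB, whose proof is the only earlier one I know. He also observed that, given one person's covariates and the group characteristics, the link–treatment pairs of the others are independent, and that the number of treated friends is a sum of Bernoulli variables. I rederive both observations. My contribution is the shorter route to the theorem.

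Rosenbaum and Rubin (1983) introduced the principle that a statistic which determines the assignment law is a balancing score. Imai and van Dyk (2004) applied it to general treatments. Forastiere, Airoldi and Mealli (2021) and Liu (2026) give network versions. They define the score as the conditional probability of an exposure level, and they assume unconfoundedness of the exposure. Their results therefore leave aside the two points at issue here: why unconfoundedness holds, and why three numbers determine the assignment law.

Conditioning on links or on degree is familiar in Bernoulli experiments, where treatments are independent of the network by design (Leung, 2020; Hoshino, 2023). Here links and treatments are dependent, and the conditioning changes each friend's treatment probability.

## 3 Model

All results concern a single group, so I omit the group subscript. The group has characteristics $\Psi$ and members $1,\dots,N$. Member $i$ has covariates $C_i$, a binary treatment $D_i$ and random coefficients $\tau_i$. Write $C$ and $D$ for the stacked covariates and treatments, and $A$ for the binary adjacency matrix, with $A_{ii}=0$. Individual variables are Euclidean and all functions are measurable. Define

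$$
W_i=(C_i,\Psi),\qquad J_i=\{j:A_{ij}=1\},\qquad L_i=|J_i|,\qquad T_i=\sum_{j\in J_i}D_j .
$$

These are the controls, the list of friends, the number of friends and the number of treated friends. For a known exposure function $\varphi_i=\varphi(i,A,D,C,N)\in\mathbb R^k$, the outcome is

$$
Y_i=X_i'\tau_i,\qquad X_i=(1,\;D_i,\;\varphi_i',\;D_i\varphi_i')' . \tag{1}
$$

The leading example is $\varphi_i=T_i/L_i$, with any fixed value when $L_i=0$.

## 4 Identification under Exchangeability

### 4.1 Sufficient Conditions

I keep SB's assumptions and their names. He also takes groups to be i.i.d., which is not needed here.

**Assumption (Exchangeable Interactions).** If $\Pi$ is the permutation matrix that swaps $i$ and $j$, then $\varphi(i,A,D,C,N)=\varphi(j,\Pi A\Pi',\Pi D,\Pi C,N)$.

**Assumption (Sampling Exchangeability).** Given $\Psi$, the triples $(\tau_j,D_j,C_j)$ are i.i.d.

**Assumption (Selection on Observables).** $\tau_i\perp\!\!\!\perp D_i\mid W_i$.

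**Assumption (Dyadic Network).** For $j\ne m$, $A_{jm}=\mathcal L(C_j,C_m,\Psi,U_{jm})$. Given $\Psi$, the shocks $U_{jm}$ are i.i.d. and independent of all the triples.

A directed network has one shock per ordered pair. An undirected network has one per unordered pair and a symmetric $\mathcal L$. The proofs cover both cases.

If $N$ is random, the sampling statements have their usual meaning: they hold given $(\Psi,N)$, with the law of a triple and of a shock depending only on $\Psi$. This includes the case where $N$ is recorded in $\Psi$. Statements about particular labels refer to groups that contain those labels.

### 4.2 Control Variable Results

**Theorem 1 (Direct Confounders).** *Assume Sampling Exchangeability, Selection on Observables and Dyadic Network.*

1. *For any exposure function, $(X_i,L_i)\perp\!\!\!\perp\tau_i\mid W_i$.*
2. *Under Exchangeable Interactions, the law of $(X_i,L_i,Y_i)$ given $W_i=w$ is the same for all $i$.*

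The first part makes $W_i$ a valid control, even when the exposure involves distant links. The second allows observations to be pooled.

## 5 The Network Propensity Score

The controls can be compressed when only the two counts matter.

**Assumption (Anonymous Interference).** $\varphi_i=\varphi(T_i,L_i)$.

For $j\neq i$, let

$$
p_{di}=\mathbb P(D_i=1\mid W_i),\qquad p_{fi}=\mathbb P(D_j=1\mid W_i,A_{ij}=1),\qquad P_i=(p_{di},p_{fi},L_i).
$$

By symmetry, $p_{fi}$ does not depend on $j$. Where a link has conditional probability zero, $L_i=0$ almost surely and I set $p_{fi}=0$. The vector $P_i$ is the network propensity score.

**Theorem 2 (Balancing).** *Assume Sampling Exchangeability, Dyadic Network and Anonymous Interference.*

1. *$X_i\perp\!\!\!\perp W_i\mid P_i$.*
2. *If Selection on Observables is added, then $X_i\perp\!\!\!\perp(\tau_i,W_i)\mid P_i$. In particular, $X_i\perp\!\!\!\perp\tau_i\mid P_i$.*

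No overlap, moment or sparsity condition is required. The proof shows that person $i$ faces a small randomized experiment, in which one coin with success probability $p_{di}$ and $L_i$ coins with success probability $p_{fi}$ are tossed. The score lists the parameters of that experiment.

The same description gives SB's closed form for the average partial effects, without inverting a matrix. Define

$$
r_i=\frac{T_i-L_ip_{fi}}{p_{fi}(1-p_{fi})},\qquad
u_i=\begin{pmatrix}1-p_{fi}r_i\\ r_i\end{pmatrix},\qquad
v_i=\begin{pmatrix}\frac{1-D_i}{1-p_{di}}\\[4pt] \frac{D_i}{p_{di}}-\frac{1-D_i}{1-p_{di}}\end{pmatrix}.
$$

**Corollary 1 (Closed Form).** *Take the assumptions of Theorem 2(2), with $\varphi_i=T_i/L_i$ and $0<p_{di},p_{fi}<1$ on $\{L_i>0\}$. Whenever the expectations exist,*

$$
\mathbb E[\tau_i\mid L_i>0]=\mathbb E[(u_i\otimes v_i)Y_i\mid L_i>0].
$$

SB's rank condition implies these bounds on the scores, because otherwise $D_i$ or $T_i/L_i$ would be conditionally constant.

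### 5.1 Unobserved Sociability

The proof of Theorem 2 never uses the distribution of $L_i$. It can therefore accommodate some confounding of the number of friends. Give each person a latent sociability $s_j\in(0,1]$ and let

$$
A_{jm}=\mathbf 1\{U_{jm}\le s_js_m\,h(C_j,C_m,\Psi)\}, \tag{2}
$$

where $0\le h\le1$. This is the multiplicative degree correction familiar from Karrer and Newman (2011). Graham (2017) and Johnsson and Moon (2021) use degrees to control for related forms of heterogeneity.

**Proposition 1 (Latent Degrees).** *Assume (2) and Anonymous Interference. Given $\Psi$, let the vectors $(\tau_j,s_j,D_j,C_j)$ be i.i.d., and let the shocks be i.i.d. uniform on $[0,1]$ and independent of them. If $(\tau_i,s_i)\perp\!\!\!\perp D_i\mid W_i$, then $X_i\perp\!\!\!\perp(\tau_i,W_i)\mid P_i$.*

Theorem 1(1) can fail in this model. Take a fixed $N\ge2$ and $h\equiv1$, and let the intercept in $\tau_i$ equal $s_i$, nondegenerate given $W_i$. Then $\mathbb E[L_i\mid W_i,\tau_i]=(N-1)s_i\,\mathbb E[s_j\mid\Psi]$ varies with $\tau_i$. The score remains a valid control, although it is defined without conditioning on $s_i$.

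## 6 Conclusion

In a dyadic network, revealing a person's friends changes their treatment probabilities but leaves their treatments independent. This fact explains why the network propensity score has three components, why it balances covariates, and why it removes confounding.

## Appendix A: Proofs

### A.1 Main Proofs

I use conditional independence in the following standard form. If $S$ is a function of $Z$, then

$$
\text{the law of }R\text{ given }Z\text{ depends only on }S\quad\Longrightarrow\quad R\perp\!\!\!\perp Z\mid S. \tag{3}
$$

Indeed, iterated expectations give $\mathbb P(R\in B\mid S)=\mathbb P(R\in B\mid Z)=\mathbb P(R\in B\mid Z,S)$.

**Proof of Theorem 2 (Balancing).** It suffices to prove part 2. Part 1 follows on replacing every $\tau_j$ by zero, which makes Selection on Observables trivial and leaves $X_i$, $W_i$ and $P_i$ unchanged.

Let $\mathbb P_w$ denote probability given $W_i=w=(c,\psi)$ and $N=n$. Given $(\Psi,N)$, the triples and shocks have a product law. Conditioning on $C_i$ changes only the factor belonging to person $i$, and Selection on Observables splits that factor in two. Hence, for almost every $(w,n)$,

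$$
\tau_i,\quad D_i,\quad\text{the pairs }(D_j,C_j)\text{ for }j\ne i,\quad\text{and the shocks are mutually independent under }\mathbb P_w, \tag{4}
$$

with marginal laws that do not involve $n$. Since $A_{ij}=\mathcal L(c,C_j,\psi,U_{ij})$, it follows that $\tau_i$, $D_i$ and the pairs $(A_{ij},D_j)$, $j\ne i$, are mutually independent as well.

Take a list $J$ with $\mathbb P_w(J_i=J)>0$. The event $\{J_i=J\}$ says that $A_{ij}=1$ for $j\in J$ and $A_{ij}=0$ for the other $j$. For any Borel set $B$ and binary values $d_i$ and $(d_j)_{j\in J}$,

$$
\begin{aligned}
&\mathbb P_w(\tau_i\in B,\ D_i=d_i,\ D_j=d_j\text{ for }j\in J\mid J_i=J)\\
&\qquad=\mathbb P_w(\tau_i\in B)\;\mathbb P_w(D_i=d_i)\prod_{j\in J}\frac{\mathbb P_w(D_j=d_j,\,A_{ij}=1)}{\mathbb P_w(A_{ij}=1)},
\end{aligned} \tag{5}
$$

because each non-friend contributes the same factor $\mathbb P_w(A_{ij}=0)$ to the numerator and the denominator.

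Put $Z_i=(\tau_i,W_i,N,J_i)$. Equation (5) says that, given $Z_i$, own treatment and the $L_i$ friends' treatments are independent Bernoulli variables, with parameters $p_{di},p_{fi},\dots,p_{fi}$. The law of $(D_i,T_i,L_i)$ given $Z_i$, and so that of $X_i$, therefore depends only on $P_i$. As $P_i$ is a function of $Z_i$, (3) gives $X_i\perp\!\!\!\perp Z_i\mid P_i$. ∎

**Proof of Theorem 1 (Direct Confounders).** *Part 1.* Under $\mathbb P_w$, the array $(A,D,C)$ is a function of the items in (4) other than $\tau_i$. So the law of $\tau_i$ given $(\Psi,N,A,D,C)$ depends only on $W_i$. By (3), $\tau_i\perp\!\!\!\perp(N,A,D,C)\mid W_i$. The pair $(X_i,L_i)$ is a function of $(N,A,D,C)$.

*Part 2.* Swap the labels $i$ and $j$ in all triples and shocks. This preserves their joint law given $(\Psi,N)$ and turns $(A,D,C)$ into $(\Pi A\Pi',\Pi D,\Pi C)$. By Exchangeable Interactions, the new value of $(W_j,X_j,L_j,Y_j)$ is the old value of $(W_i,X_i,L_i,Y_i)$. The two vectors thus have the same law, and hence the same conditional laws. ∎

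### A.2 Proofs of the Corollary and Extension

**Proof of Corollary 1 (Closed Form).** Work on $\{L_i>0\}$. By (5), given $Z_i$, the variables $D_i\sim\text{Bernoulli}(p_{di})$ and $T_i\sim\text{Binomial}(L_i,p_{fi})$ are independent. The binomial mean and variance give $\mathbb E[r_i\mid Z_i]=0$ and $\mathbb E[r_iT_i/L_i\mid Z_i]=1$. Hence

$$
\mathbb E[u_i\,(1,\;T_i/L_i)\mid Z_i]=I_2,\qquad \mathbb E[v_i\,(1,\;D_i)\mid Z_i]=I_2 ,
$$

where the second identity follows by averaging over the two values of $D_i$. Since $X_i'=(1,T_i/L_i)\otimes(1,D_i)$, independence yields $\mathbb E[(u_i\otimes v_i)X_i'\mid Z_i]=I_4$. Now $Z_i$ contains $\tau_i$, so $\mathbb E[(u_i\otimes v_i)Y_i\mid Z_i]=\tau_i$. Average over $\{L_i>0\}$. ∎

**Proof of Proposition 1 (Latent Degrees).** Condition on $W_i=(c,\psi)$, $N$, $\tau_i$ and $s_i$. As in (4), $D_i$ and the pairs $(A_{ij},D_j)$, $j\neq i$, are mutually independent, and $D_i\sim\text{Bernoulli}(p_{di})$. Whenever a link is possible, the probability of $D_j=1$ given $A_{ij}=1$ is

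$$
\frac{s_i\,\mathbb E[D_js_jh(c,C_j,\psi)\mid\Psi=\psi]}{s_i\,\mathbb E[s_jh(c,C_j,\psi)\mid\Psi=\psi]}.
$$

The factor $s_i$ cancels. The ratio depends only on $W_i$, so it equals $p_{fi}$. Conditioning further on $J_i$, as in (5), gives independent Bernoulli variables with parameters $p_{di},p_{fi},\dots,p_{fi}$. Apply (3) with $R=X_i$, $Z=(Z_i,s_i)$ and $S=P_i$. ∎
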